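\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{A Dimension-Counting Approach to the\\ Synthetic Business Cycle Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Shi, Xi, and Xie (2025), which describes the error of their synthetic business cycle estimator. That error is a linear function of finitely many current and lagged outcomes, and the span of a sequence of vectors of fixed dimension eventually stops growing. A perfect fit before treatment therefore persists after it. The proof needs no limit for the weights, no inversion of the factor model, and no bound on the filtering error. Perfect fit is assumed in the original proof but omitted from the printed statement, and we show by example that the statement is false without an added hypothesis. A second short argument covers arbitrary filters and imperfect fit.
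\end{abstract}

\section{Introduction}

The effect of a political event on a national economy has to be measured against a path that was never observed. The synthetic control method \citep{AG,ADH} builds that path from untreated economies, but with trending outcomes the match may be spurious. \citet{SXX}, henceforth SXX, respond with the \emph{synthetic business cycle} estimator. It extrapolates the treated unit's own trend with the \citet{H18} filter and borrows only the cycle from the donors.

Theorem 1 of SXX makes two claims. The estimation error is, up to $o_p(1)$, a weighted sum of idiosyncratic shocks, so the estimator is asymptotically unbiased. When those shocks are absent, the estimator is consistent. The proof derives the probability limit of the weights, inverts the Gram matrix of the factors, and splits the error into six terms. Five of them are then bounded using the accuracy of the filter and the Cauchy--Schwarz, Rosenthal, and Markov inequalities.

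This paper replaces that argument with two observations. First, a linear relation among current and lagged outcomes that has held for long enough holds forever, because an increasing chain of subspaces of a finite-dimensional space stabilizes. Second, a relation that holds forever cannot involve a unit that keeps receiving its own random shocks. Together they show that, under perfect pre-treatment fit, the error and the weighted sum of shocks are both exactly zero with probability tending to one.

The hypotheses need care. SXX introduce perfect fit in their appendix, and the theorem as printed, without it, is false (Example~\ref{ex:fit}). We prove all of its conclusions under perfect fit and regularity conditions on the shocks drawn from the original proof. Several other conditions of that proof become unnecessary. Because perfect fit is very restrictive, we also prove what remains true without it.

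\paragraph{Literature review.}
The proof of SXX adapts the bias bound of \citet[Appendix B]{ADH}. We know of no other proof of their theorem; the follow-up by \citet{LX} develops a different estimator. For unfiltered outcomes there are two shorter lines of argument. \citet{BFR} and \citet[Proposition 1]{Spruk} use Cauchy--Schwarz to bound the bias in terms of pre-treatment misfit. \citet{FP} pass to the limit in the least squares criterion, and show that under imperfect fit the weights generally miss the treated unit's loadings. Either route, applied here, still has to control the size of the weights and the filtering error. Our main proof controls neither. Theorem~\ref{thm:general} and Example~\ref{ex:fit} are adaptations of the analysis of \citet{FP}.

It is known that a fit carries over to any period whose data lie in the span of the pre-treatment data. See the subspace inclusion assumption of \citet{ASS} and \citet[Proposition 3.2]{Liu}. The latter paper also notes that perfect fit is exponentially unlikely in a nondegenerate factor model. Counting the times at which a span grows is a standard device in online learning \citep[e.g.,][]{LLW}. Our contribution is to apply the count to the raw outcomes and their lags. Span inclusion then needs no assumption, and the estimated filter is absorbed into the coefficients.

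\paragraph{Organization.}
Section~\ref{sec:setup} describes the estimator and the assumptions. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains complete proofs, none of which uses a result of SXX.

\section{Synthetic Business Cycle}\label{sec:setup}

\subsection{Setup and Procedure}

Unit $1$ is treated after date $T_0$, and units $2,\dots,N+1$ are donors. The untreated potential outcomes $Y_{i,t}(0)$, $t\ge1$, form a process that is held fixed as $T_0\to\infty$. The number $N$, the horizon $h\geq1$, and the lag length $p\geq1$ are also fixed. For $t\ge h+p$, the trend $\tau_{i,t}$ and the mean-zero cycle $c_{i,t}$ are given by the population projection
\begin{equation}\label{eq:trend}
Y_{i,t}(0)=\tau_{i,t}+c_{i,t},\qquad \tau_{i,t}=\alpha_i'z_{i,t},
\end{equation}
where $z_{i,t}\equiv(1,Y_{i,t-h}(0),\dots,Y_{i,t-h-p+1}(0))'$.

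Let $\hat\alpha_i$ be the least squares estimate from the $n\equiv T_0-h-p+1$ dates $h+p,\dots,T_0$. For all $i$ and all $t\ge h+p$, put $\hat\tau_{i,t}\equiv\hat\alpha_i'z_{i,t}$ and $\hat c_{i,t}\equiv Y_{i,t}(0)-\hat\tau_{i,t}$.\footnote{The fitted trend includes the intercept, as in equation (2) of SXX and the proof of their Lemma 2; their display for Step 2 omits it. For $t>T_0$, our $\hat c_{1,t}$ is an unobserved residual, whereas SXX use this symbol for the imputed cycle.} Stack the cycles in $(N+1)$-vectors $c_t$ and $\hat c_t$. It is convenient to give the treated unit the weight $-1$. The weight vector $\hat w\in\mathbb R^{N+1}$ then minimizes
\begin{equation}\label{eq:weights}
\hat Q(w)\equiv\frac1n\sum_{s=h+p}^{T_0}(w'\hat c_s)^2\qquad\text{subject to } w_1=-1,
\end{equation}
with ties broken by any measurable rule based on the pre-treatment data. The estimator, computed for $T_0<t\le T_0+h$, is
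\[
\hat Y_{1,t}(0)\equiv\hat\tau_{1,t}+\sum_{i=2}^{N+1}\hat w_i\hat c_{i,t}.
\]
For the analysis we use this formula at every $t\geq h+p$. A single expression then gives both the pre-treatment residual and the post-treatment error:
\begin{equation}\label{eq:error}
e_t\equiv\hat Y_{1,t}(0)-Y_{1,t}(0)=\hat w'\hat c_t=\sum_{i=1}^{N+1}\hat w_i\bigl(Y_{i,t}(0)-\hat\alpha_i'z_{i,t}\bigr).
\end{equation}

\subsection{Assumptions}

The first two assumptions are those named in the theorem of SXX.

\begin{assumption}\label{as:factor}
Each cycle is weakly stationary and satisfies
\begin{equation}\label{eq:factor}
c_{i,t}=\lambda_if_t+\varepsilon_{i,t}.
\end{equation}
Here $\lambda_i$ is a nonrandom row vector and $f_t\in\mathbb R^L$ is stationary. The shocks $\varepsilon_{i,t}$ are centered, square integrable, and independent across $i$ and $t$. In addition: (i) the factors are uniformly bounded; (ii) the eigenvalues of $M^{-1}\sum_{s=T_0-M+1}^{T_0}f_sf_s'$ are bounded away from zero uniformly in $M$; (iii) $n^{-1}\sum_{s=h+p}^{T_0}f_sf_s'$ converges in probability to a constant matrix.
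\end{assumption}

\begin{assumption}\label{as:filter}
The filtering errors $\hat u_{i,t}\equiv\hat c_{i,t}-c_{i,t}$ satisfy, for every $i$: (i) $\hat u_{i,t}=o_p(1)$ at each pre-treatment date; (ii) $n^{-1}\sum_{s=h+p}^{T_0}\hat u_{i,s}^2=o_p(1)$.
\end{assumption}

The next two come from their proof.

\begin{assumption}\label{as:shocks}
(i) The array of shocks $(\varepsilon_{i,t})_{i,\,t\ge h+p}$ is independent of the factors and the initial values $(Y_{i,t}(0))_{i,\,t<h+p}$, taken jointly. (ii) For every $i$, $n^{-1}\sum_{s=h+p}^{T_0}\varepsilon_{i,s}^2\pto\sigma_i^2\equiv\E\varepsilon_{i,t}^2$.
\end{assumption}

By part (i), $\sigma_i^2=\operatorname{Var}(c_{i,t})-\operatorname{Var}(\lambda_if_t)$, which does not depend on $t$. SXX rely on such independence when they treat the factors as fixed in their moment bounds and take post-treatment shocks to be independent of the weights. Part (ii) is automatic if each unit's shocks are identically distributed. SXX use it for the donors in their Lemma A.1. The remark in Appendix~\ref{sec:proofs} shows that we too need it only for the donors if, as in their proof, the donor weights sum to one.

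\begin{assumption}[Perfect fit]\label{as:fit}
$\Pr\{\hat Q(\hat w)=0\}\to1$.
\end{assumption}

SXX explicitly assume $\hat Q(\hat w)=0$ within the proof of their theorem, before deriving either part.

\section{Theoretical Results}\label{sec:results}

\subsection{The Main Theorem}

Parts (i) and (ii) below are the conclusions of Theorem 1 of SXX, and part (iii) strengthens both. As in that paper, \emph{asymptotically unbiased} means that the error is a mean-zero term plus $o_p(1)$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:trend} and Assumptions \ref{as:factor}, \ref{as:shocks}, and \ref{as:fit}, the following hold for $T_0+1\le t\le T_0+h$ as $T_0\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The error satisfies
\begin{equation}\label{eq:main}
\hat Y_{1,t}(0)-Y_{1,t}(0)=\sum_{i=2}^{N+1}\hat w_i(\varepsilon_{i,t}-\varepsilon_{1,t})+o_p(1).
\end{equation}
The sum has mean zero given the pre-treatment data, so $\hat Y_{1,t}(0)$ is asymptotically unbiased.
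\item If $c_{i,t}=\lambda_if_t$ for all $i$, then $\hat Y_{1,t}(0)-Y_{1,t}(0)\pto0$.
\item With probability tending to one, the left side of \eqref{eq:main} and the sum on its right side are both exactly zero.
\end{enumerate}
\end{theorem}

The proof reads \eqref{eq:error} as $e_t=\hat\theta'x_t$. The vector $x_t$ holds the outcomes and their lags, and $\hat\theta$ holds everything that is estimated. Perfect fit makes $\hat\theta$ orthogonal to all pre-treatment $x_t$. Once these vectors span all later ones, the error vanishes, however large or inaccurate $\hat\theta$ may be.

Consequently, Assumption~\ref{as:filter} and conditions (i)--(iii) of Assumption~\ref{as:factor} are not used. We also dispense with four further conditions on which the original proof draws: accuracy of the filter after $T_0$, existence of weights reproducing $\lambda_1$, donor weights summing to one, and a nonsingular limit for the donors' Gram matrix. The last matters for part (ii), where that limit has rank at most $L$ and is singular whenever $N>L$. The proof applies unchanged to constrained weights.

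The argument also shows how strong perfect fit is. It forces $\sigma_1=0$ and puts zero weight on every donor with $\sigma_i>0$. It does hold in some models, for instance when the treated series is an affine function of a donor's series.

\subsection{Discussion of Filters and Imperfect Fit}

SXX remark that their guarantees extend to any detrending method obeying Assumption~\ref{as:filter}. The next theorem covers this extension and drops perfect fit. Let $\hat\tau_{i,t}$ now be arbitrary trend estimates; the identity $e_t=\hat w'\hat c_t$ still holds. Let $\hat w$ minimize $\hat Q$ over a nonempty closed convex set $W\subseteq\{w:w_1=-1\}$, and put $Q(w)\equiv\E(w'c_t)^2$.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:factor}--\ref{as:shocks} hold, with Assumption \ref{as:filter}(i) extended to $T_0<t\le T_0+h$. Suppose that the donors' cycles have a nonsingular covariance matrix, or that $W$ is bounded. Let $w^*$ minimize $Q$ over $W$. Then, for $T_0<t\le T_0+h$:
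\begin{enumerate}[label=(\roman*)]
\item $e_t=w^{*\prime}c_t+o_p(1)$, so the estimator is asymptotically unbiased. In the nonsingular case, $\hat w\pto w^*$.
\item If $\hat Q(\hat w)\pto0$, then $e_t\pto0$ and \eqref{eq:main} holds. This is so under perfect fit. It is also so if $c_{i,t}=\lambda_if_t$ for all $i$ and $\lambda_1=\sum_{i\ge2}w_i\lambda_i$ for some $w\in W$.
\end{enumerate}
\end{theorem}

The extension of Assumption~\ref{as:filter}(i) and the nonsingularity are both used in the proof of SXX. Part (i) says that unbiasedness survives imperfect fit, provided the mean is taken over the factors as well as the shocks. The expansion \eqref{eq:main} does not survive.

\begin{example}[Assumptions \ref{as:factor}--\ref{as:shocks} do not suffice]\label{ex:fit}
Take $N=2$ and $L=h=p=1$. Let all $f_t$ and $\varepsilon_{i,t}$ be independent fair signs, and set
\[
Y_{i,t}(0)=c_{i,t}=\lambda_if_t+\varepsilon_{i,t},\qquad(\lambda_1,\lambda_2,\lambda_3)=(2,1,2).
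\]
Assumptions \ref{as:factor} and \ref{as:shocks} hold. The law of large numbers gives $\hat\alpha_i\pto\alpha_i=0$, and the regressors are bounded. Hence $\sup_t|\hat u_{i,t}|\pto0$, and Assumption~\ref{as:filter} holds too.

The normal equations for $w^*$ are $2w_2+2w_3=2$ and $2w_2+5w_3=4$, so $(w_2^*,w_3^*)=(1/3,2/3)$. By Theorem~\ref{thm:general}(i),
\[
e_t-\sum_{i=2}^3\hat w_i(\varepsilon_{i,t}-\varepsilon_{1,t})=-\tfrac13f_t+o_p(1).
\]
Since $|f_t|=1$, \eqref{eq:main} fails, even though one donor has exactly the treated unit's loading. Requiring the donor weights to be nonnegative or to sum to one changes nothing, because $w^*$ meets both constraints.

For part (ii) of the printed theorem, remove the shocks and take loadings $(1,0,0)$. The same assumptions hold and the donors' estimated cycles are zero, so $e_t=-f_t+o_p(1)$.
\end{example}

Theorem~\ref{thm:main} needs no rank condition because the Hamilton filter applies one linear rule at all dates. For an arbitrary filter, the condition in Theorem~\ref{thm:general} cannot be deleted, even under perfect fit.

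\begin{example}[Arbitrary filters]\label{ex:filter}
Let $Y_{i,t}(0)=c_{i,t}=f_t$ for $i=1,2,3$, with independent fair signs $f_t$. Consider a filter with $\hat u_{1,t}=T_0^{-1}$ and $\hat u_{2,t}=0$ at all dates, and with $\hat u_{3,t}$ equal to $T_0^{-2}$ up to $T_0$ and to $T_0^{-1}$ afterwards. The weights $(\hat w_2,\hat w_3)=(1-T_0,T_0)$ fit perfectly, and they are the unique minimizer once the sample contains both signs. All filtering errors vanish uniformly, yet $e_t=1-T_0^{-1}$ after treatment.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under the perfect fit assumed in its original proof, the synthetic business cycle theorem follows from finite dimensionality and the independence of the shocks. Without perfect fit, asymptotic unbiasedness remains, but the error generally contains a common-factor term that is missing from \eqref{eq:main}.

Two questions beyond the original result remain. The dimension count gives no rate of convergence. Also, neither our arguments nor that of SXX settle consistency for the Hamilton filter in an exact factor model when, simultaneously, the fit is imperfect, the weights are unrestricted, and the donors' covariance matrix is singular.

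\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs for Theoretical Results}\label{sec:proofs}

We first record that shocks with positive variance do not follow a prescribed path.

\begin{lemma}\label{lm:path}
Let Assumptions \ref{as:factor} and \ref{as:shocks} hold and let $\sigma_i>0$. For any $m\geq h+p$ and any real sequence $(a_t)$, the event $B\equiv\{\varepsilon_{i,t}=a_t\text{ for all }t>m\}$ has probability zero.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:path}]
The variables $\varepsilon_{i,t}/\sigma_i$ are orthonormal, so Bessel's inequality for the indicator of $B$ gives $\sum_{t>m}(a_t\Pr(B)/\sigma_i)^2\le\Pr(B)$. If $\Pr(B)>0$, then $\sum_t\varepsilon_{i,t}^2<\infty$ on $B$, contradicting Assumption~\ref{as:shocks}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the error vanishes.} Stack $Y_{i,t}(0)$ and $z_{i,t}$, for $i=1,\dots,N+1$, in one vector $x_t$. By \eqref{eq:error}, $e_t=\hat\theta'x_t$ for a vector $\hat\theta$ that does not depend on $t$. On every sample path the subspaces
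\[
V_m\equiv\operatorname{span}\{x_s:h+p\le s\le m\}
\]
increase with $m$ and have bounded dimension, so they eventually equal their union $V_\infty$. Thus $\Pr\{V_{T_0}=V_\infty\}\to1$. Perfect fit says that $\hat\theta\perp V_{T_0}$, and every $x_t$ lies in $V_\infty$. By Assumption~\ref{as:fit}, the event
\[
A\equiv\{e_t=0\text{ for all }t>T_0\}
\]
therefore has probability tending to one. This proves (ii).

\emph{Step 2: the weighted shocks vanish.} Fix $T_0$ and a unit $i\in\{1,\dots,N+1\}$ with $\sigma_i>0$. Condition on the initial values, the factors, and all shocks except $(\varepsilon_{i,t})_{t>T_0}$. By independence, the law of the excepted shocks is unchanged. By \eqref{eq:trend} and \eqref{eq:factor}, the conditioning fixes the entire paths of the other units. It also fixes the pre-treatment data, and hence $\hat w$ and every $\hat\alpha_j$. If $\hat w_i\ne0$, the event $A$ requires
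\[
Y_{i,t}(0)=\hat\alpha_i'z_{i,t}-\hat w_i^{-1}\sum_{j\ne i}\hat w_j\hat c_{j,t}\qquad\text{for all }t>T_0.
\]
Since $z_{i,t}$ involves only earlier outcomes, this recursion prescribes the path of unit $i$. It thereby prescribes $\varepsilon_{i,t}=Y_{i,t}(0)-\alpha_i'z_{i,t}-\lambda_if_t$ for all $t>T_0$. Lemma~\ref{lm:path} gives
\[
\Pr(A\cap\{\hat w_i\ne0\})=0.
\]
Because $\hat w_1=-1$ and $\Pr(A)\to1$, we must have $\sigma_1=0$. Hence, almost surely on $A$, $\varepsilon_{1,t}=0$ and every donor has $\hat w_i=0$ or $\varepsilon_{i,t}=0$. The sum in \eqref{eq:main} is then zero, which proves (iii) and \eqref{eq:main}.

Finally, post-treatment shocks are centered and independent of the pre-treatment data, which determine $\hat w$. The sum in \eqref{eq:main} thus has conditional mean zero, completing (i).
\end{proof}

\begin{remark}
Parts (i) and (ii) also hold if Assumption~\ref{as:shocks}(ii) is imposed on the donors only and their weights sum to one. Step 1 is unaffected. By Step 2 for the donors, the sum in \eqref{eq:main} equals $-\varepsilon_{1,t}$ almost surely on $A$. If $\sigma_1>0$, choose $T_0$ with $\Pr(A)>0$. The conditioning in Step 2 shows that $(\varepsilon_{1,t})_{t>T_0}$ equals some fixed sequence with positive probability, and Bessel's inequality makes that sequence square summable. By Kolmogorov's zero--one law, $\varepsilon_{1,t}\to0$ almost surely, and \eqref{eq:main} follows.
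\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\Lambda$ have rows $\lambda_1,\dots,\lambda_{N+1}$. Write $Q(w)=w'\Gamma w$ and $\hat Q(w)=w'\hat\Gamma w$, where
\begin{equation}\label{eq:gamma}
\Gamma=\Lambda\,\E[f_tf_t']\,\Lambda'+\operatorname{diag}(\sigma_1^2,\dots,\sigma_{N+1}^2),\qquad
\hat\Gamma=\frac1n\sum_{s=h+p}^{T_0}\hat c_s\hat c_s'.
\end{equation}
The averages of $f_sf_s'$ and $\varepsilon_{i,s}^2$ converge to their means by Assumptions \ref{as:factor}(iii) and \ref{as:shocks}(ii); bounded convergence identifies the first limit. The products $f_s\varepsilon_{i,s}$ and $\varepsilon_{i,s}\varepsilon_{j,s}$, $i\ne j$, are centered and serially uncorrelated with bounded variances, so their averages are $o_p(1)$. By Assumption~\ref{as:filter}(ii) and Cauchy--Schwarz, replacing $c_s$ with $\hat c_s$ changes the sample second moments by $o_p(1)$. Thus $\delta\equiv\|\hat\Gamma-\Gamma\|\pto0$ in operator norm.

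Put $b\equiv\hat w-w^*$. Convexity of $W$ and optimality of $w^*$ give $b'\Gamma w^*\ge0$. Together with $\hat Q(\hat w)\le\hat Q(w^*)$, this yields
\begin{equation}\label{eq:basic}
b'\Gamma b\le Q(\hat w)-Q(w^*)\le\delta\bigl(\|\hat w\|^2+\|w^*\|^2\bigr)\le\delta\bigl(2\|b\|^2+3\|w^*\|^2\bigr).
\end{equation}
In the nonsingular case, $b_1=0$ implies $b'\Gamma b\ge\kappa\|b\|^2$ for a constant $\kappa>0$, so $b\pto0$. Otherwise $W$ is bounded. In both cases $\hat w=O_p(1)$, and \eqref{eq:basic} gives
\[
b'\Gamma b\pto0,\qquad Q(\hat w)\pto Q(w^*),\qquad\hat Q(\hat w)\pto Q(w^*).
\]
The first limit says that the projection of $b$ on the range of $\Gamma$ is $o_p(1)$. Since $\E[c_tc_t']=\Gamma$, the vector $c_t$ lies in that range almost surely and is $O_p(1)$. Therefore
\[
e_t=w^{*\prime}c_t+b'c_t+\sum_{i=1}^{N+1}\hat w_i\hat u_{i,t}=w^{*\prime}c_t+o_p(1).
\]
As $\E c_t=0$, this proves (i).

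If $\hat Q(\hat w)\pto0$, then $Q(w^*)=0$, so $w^{*\prime}c_t=0$ almost surely and $e_t\pto0$. Moreover, \eqref{eq:gamma} gives
\[
\sigma_1^2+\sum_{i=2}^{N+1}\hat w_i^2\sigma_i^2\le Q(\hat w)\pto0.
\]
Hence $\sigma_1=0$ and each $\hat w_i\varepsilon_{i,t}$ is $o_p(1)$, which proves \eqref{eq:main}. Lastly, in an exact factor model, any $w\in W$ that reproduces $\lambda_1$ has $Q(w)=0$, so $\hat Q(\hat w)\pto Q(w^*)=0$.
\end{proof}

\end{document}
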